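# Tight Approximation of k-Edge-Connected Wireless Networks with Installation Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In Panigrahi's activation model, each node of a wireless network pays for a parameter, and the parameters at the two ends of a link determine whether it is active. The model was motivated by installation costs, where the parameters are tower heights. The known approximation guarantees for $k$-edge-connectivity in this setting either grow linearly with $k$ or with the degree, or provide only half of the required connectivity. We show that these losses are unnecessary. Let $\Delta\ge2$ bound the number of candidate links at a node, not counting links that are active for free.

1. For installation costs with uncapped heights, we give a randomized $O(\log\Delta)$-approximation for $k$-edge-connecting all nodes, for every $k$. This is optimal up to a constant for every $k$, under standard complexity assumptions. More generally, the ratio is $O(\rho\log\Delta)$ whenever each active link can be activated by one of its endpoints alone, at $\rho$ times that endpoint's parameter.
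2. We derive this from a theorem on arbitrary multigraphs. If edges are sold in possibly overlapping bundles of size at most $\Delta$, then the cheapest $k$-edge-connected spanning subgraph has a randomized $O(\log\Delta)$-approximation.
3. Under the same condition on links, we give an $O(\rho\log^2n)$-approximation for $k$-edge-connecting a set of terminals, provided that the other nodes are pairwise non-adjacent and control their own links.

## 1 Introduction

Panigrahi [20] introduced *activation networks* to capture the fact that one investment at a wireless node can create many links. There is a set $V$ of $n\ge 2$ nodes, a simple graph of *candidate* edges, and a domain $D$ of nonnegative values, which we assume contains $0$. Each candidate edge $uv$ has a monotone function $f_{uv}:D\times D\to\{0,1\}$. An assignment $x\in D^V$ costs $\sum_v x_v$ and activates the edges with $f_{uv}(x_u,x_v)=1$. Two of the applications in [20] are the following.

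- **Installation Cost Optimization.** Here $x_v\in[0,\infty)$ is the height of a tower. Edge $uv$ is active if $\alpha_{u,uv}x_u+\alpha_{v,uv}x_v\ge\tau_{uv}$, for given nonnegative coefficients. This is the application that led to the model.
- **Power Optimization.** Edge $uv$ is active if $\min(x_u,x_v)$ reaches a given threshold.

The **Minimum Edge-connected Activation Network (MEAN)** problem asks for the cheapest assignment whose active edges make $V$ $k$-edge-connected. An $(\alpha,2)$-approximation pays at most $\alpha$ times this optimum but guarantees only connectivity $\lceil k/2\rceil$. We call an edge *free* if $f_{uv}(0,0)=1$, and let $\Delta\ge2$ bound the number of non-free candidate edges at a node.

Panigrahi gave an $O(\log n)$-approximation for $k\le2$, with a matching lower bound for $k=1$ that holds even for installation costs. For installation costs and arbitrary $k$, he obtained an $(O(\log n\log k),2)$-approximation. Nutov [18] achieved full connectivity with ratio $O(k\log n)$ for all activation functions; see also Fukunaga [10]. For installation costs, pricing each edge separately and applying [14] gives $O(\Delta)$. A logarithmic ratio for all $k$ is known for degree requirements [19]. To our knowledge, no polylogarithmic ratio was known for MEAN with installation costs and arbitrary $k$.

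Panigrahi also asked which properties of activation functions permit better ratios, given that the edge-weighted problem has a constant ratio. We use the following property.

**One-sidedness.** The *solo threshold* $\theta_{u,uv}$ is the least $a\in D$ such that $x_u=a$ and $x_v=0$ activate $uv$. It is $\infty$ if there is no such value. We assume that these minima exist and are given. For finite $D$, they can be read from the tables of the functions.

**DEFINITION 1.1.** *For $\rho\ge1$, an instance is $\rho$-one-sided if every edge $uv$ activated by an assignment $x$ satisfies $\theta_{u,uv}\le\rho x_u$ or $\theta_{v,uv}\le\rho x_v$.*

Installation costs are 2-one-sided, as observed in [20, Lemma 3.11]. So is every instance with $D=[0,\infty)$ in which the regions $f_{uv}^{-1}(0)$ are convex, since $(a,b)$ is the midpoint of $(2a,0)$ and $(0,2b)$.

### 1.1 Our Results.

All our algorithms run in polynomial time with $k$ part of the input. The randomized ones always return a feasible solution, and their ratios bound the expected cost.

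Our main theorem concerns the **Bundled Edge Connectivity (BEC)** problem. The input is an explicitly listed multigraph $(V,E)$, an integer $k\ge1$, and *bundles* $B_1,\dots,B_m\subseteq E$ with nonnegative costs $c_1,\dots,c_m$. The goal is a cheapest set of bundles whose union makes $V$ $k$-edge-connected. Bundles may overlap and need not be connected.

**THEOREM 1.1.** *BEC with bundles of size at most $\Delta$, where $\Delta\ge2$, has a randomized $O(\log\Delta)$-approximation algorithm. The constant is independent of $k$ and $n$.*

For singleton bundles, this recovers a constant ratio for the edge-weighted problem. For $k=1$, the bound follows from Wolsey's theorem [24] and parallels the bound for connected dominating set [12]. The theorem shows that sharing a cost among $\Delta$ edges loses only $O(\log\Delta)$ at every level of connectivity.

**THEOREM 1.2.** *On $\rho$-one-sided instances, MEAN has a randomized $O(\rho\log\Delta)$-approximation and a deterministic $O(\rho\log n)$-approximation. For installation costs, the ratios are $O(\log\Delta)$ and $O(\log n)$.*

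We complement this theorem as follows.

- For installation costs and every fixed $k$, it is NP-hard to improve on $\log\Delta$ by more than a constant factor (Theorem 2.1).
- Under the Exponential Time Hypothesis (ETH), neither one-sidedness nor the requirement to span all nodes can be dropped, even if half the connectivity is given up (Theorem 2.2).
- On $\rho$-one-sided instances, a set of terminals can be $k$-edge-connected with ratio $O(\rho\log^2n)$ if the non-terminals are pairwise non-adjacent and control their own edges (Theorem 4.1).

### 1.2 Our Techniques.

**Tree packings.** We first buy $k$ spanning trees that use each edge at most twice. Every cut that still has fewer than $k$ edges crosses some tree exactly once, and crosses most trees at most twice. This way of describing small cuts is due to Karger [13]. The first property leaves only $k(n-1)$ cuts to repair, and already gives the $O(\log n)$ bound for installation costs.

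**Repeated halving.** To remove the dependence on $n$ and $k$, we round a linear program with the knapsack-cover inequalities of Carr et al. [3]. Chakrabarty et al. [4] combined these inequalities with cut counting for capacitated network design. Our rounding adapts quasi-uniform sampling, which was developed for geometric covering by Varadarajan [23], Chan et al. [6], and Bansal and Pruhs [2]. It repeatedly discards half of a fractional solution and repairs the damage.

**Pieces and voting.** Quasi-uniform sampling needs the number of distinct constraints with small support to be nearly linear. Cuts do not have this property, even on a cycle. We show that it holds for *pieces* of cuts defined relative to one spanning tree. A single tree need not serve all cuts, and a union bound over the packing would lose $\log k$. We therefore let the trees vote on which repairs to make, and maintain an invariant averaged over the packing.

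The closest recent technique is that of Taziki and Vakilian [22] for multi-criteria network design. They also split cuts in two and follow sampling with a cheap repair. They raise connectivity one unit at a time and lose a factor of $\log k$, whereas we treat all deficient cuts together.

### 1.3 Roadmap.

Section 2 contains the lower bounds. Section 3 proves Theorems 1.1 and 1.2. Section 4 treats terminal sets, and Section 5 lists open questions.

## 2 Hardness of Approximation

Chlebík and Chlebíková [7] proved that, for all sufficiently large constants $B$, minimum dominating set in graphs of maximum degree $B$ is NP-hard to approximate within $\ln B-O(\ln\ln B)$.

**THEOREM 2.1.** *For every fixed $k\ge1$ and every sufficiently large constant $\Delta$, MEAN with installation costs is NP-hard to approximate within $\frac13\ln\Delta$.*

*Proof.* Let $G_0$ have maximum degree $\Delta-1$. Create nodes $s_u$ and $t_u$ for each vertex $u$ of $G_0$, and $k+1$ extra nodes. Join the nodes $s_u$ and the extra nodes into a free clique. Give each $t_u$ free edges to $k-1$ extra nodes. Whenever $u=v$ or $uv$ is an edge of $G_0$, add a candidate edge $s_ut_v$ that is active if $x_{s_u}+x_{t_v}\ge1$.

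An assignment is feasible exactly when every $t_v$ has an active non-free edge. A dominating set therefore gives an assignment whose cost is its size. Conversely, a feasible $x$ gives the dominating set $\{u:\max(x_{s_u},x_{t_u})\ge1/2\}$, whose size is at most twice the cost of $x$. ∎

Reductions from densest subgraph to related problems are due to Nutov [17] and Lando and Nutov [15]. We record a version that tolerates a loss in connectivity. Manurangsi [16] proved the following for some constant $c$. Under ETH, no polynomial-time algorithm, given an $N$-vertex graph and an integer $\ell$, distinguishes between these cases:

- the graph has an $\ell$-clique;
- every $\ell$ vertices span at most $N^{-1/(\log\log N)^c}\binom{\ell}{2}$ edges.

**THEOREM 2.2.** *Under ETH (its randomized version, for randomized algorithms), neither of the following problems has a $(\mathrm{polylog}\,n,2)$-approximation:*

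*(a) MEAN for power optimization with thresholds in $\{0,1\}$;*

*(b) activating $k$ edge-disjoint paths between two nodes of a 1-one-sided instance.*

*Proof.* Given a graph $G_0$ and $\ell\ge2$, let $k=\ell(\ell-1)$. Take two disjoint free cliques, each consisting of a copy of $V(G_0)$ and $k+1$ extra nodes. For each edge $uv$ of $G_0$, add the cross edges $u'v''$ and $v'u''$ with threshold 1. Then $n=O(N^2)$, and an $\ell$-clique gives a solution of cost $2\ell$.

In that case, a $(g,2)$-approximation activates at least $k/2$ cross edges at cost at most $2g\ell$. Given any such assignment, consider the vertices of $G_0$ having a copy of power at least 1. There are at most $2g\ell$ of them, and they span at least $k/4$ edges. Pad this set to size $\ell$ if it is smaller. Its edge density is at least $1/(16g^2)$, and by averaging the same holds for some $\ell$-subset. For polylogarithmic $g$ and large $N$, this excludes the second case above, which proves (a).

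For (b), subdivide every cross edge, and let each half be active exactly when its clique endpoint has value at least 1. Choose one terminal in each clique. The same argument applies. ∎

Part (a) bears on one claim in [20]. Theorem 3.8 there states, without proof, that a power optimization algorithm for vertex degrees extends to arbitrary vertex partitions. A $(\mathrm{polylog}\,n,2)$-approximation for MEAN in the power setting is deduced from it. Under ETH, that conclusion cannot hold. The installation cost results of [20] are unaffected.

## 3 Global Connectivity Problems

Write $H_j=1+\frac12+\dots+\frac1j$, and let $\delta(S)$ be the set of edges with exactly one end in $S$. We use the following standard results.

- **Submodular cover** [24]. Let $g$ be an efficiently computable, integer-valued, monotone submodular function on subsets of $[m]$. The greedy algorithm finds $I$ with $g(I)=g([m])$ at cost at most $H_\gamma$ times the minimum, where $\gamma=\max_p\,(g(\{p\})-g(\emptyset))$.
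- **Set cover** [8]. For sets of size at most $\Delta$, the greedy cover costs at most $H_\Delta$ times any fractional cover.
- **Tree packing** (Nash-Williams, Tutte, Edmonds; see [21]). A $2k$-edge-connected multigraph has $k$ edge-disjoint spanning trees. The edge sets that split into $k$ forests form a matroid. Its rank function and such a splitting are computable in polynomial time.
- **Tail bounds.** If $\xi$ is a sum of $N$ independent $[0,1]$-valued variables and has mean $\mu>0$, then for $s>0$ we have $\Pr[\xi<\mu-s]\le e^{-s^2/(2\mu)}$ and $\Pr[\xi>\mu+s]\le e^{-2s^2/N}$.

### 3.1 From Activation to Bundles.

**LEMMA 3.1.** *A $\beta$-approximation for BEC with bundles of size at most $\Delta$ gives a $\rho\beta$-approximation for MEAN on $\rho$-one-sided instances.*

*Proof.* Make each free edge a bundle of cost zero. For each node $v$ and each finite positive solo threshold $a$ at $v$, create a bundle of cost $a$ consisting of the non-free edges $e$ at $v$ with $\theta_{v,e}\le a$.

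Given an assignment $x$, take the free bundles and, at each $v$, the largest bundle of cost at most $\rho x_v$, if there is one. By one-sidedness, these bundles contain every edge activated by $x$.

Conversely, given a set of bundles, let $x_v$ be the largest cost of a chosen bundle at $v$, or 0 if there is none. By monotonicity, $x$ activates all edges of the chosen bundles, and it costs no more than they do. ∎

For the rest of the section, fix a feasible BEC instance with optimum OPT. Feasibility gives $k\le|E|$. We may assume that there are no loops, that costs are integers, and that $\Delta\le\max(2,|E|)$. Write $B(I)=\bigcup_{p\in I}B_p$.

A *cut* is a set $\emptyset\ne S\subsetneq V$, identified with its complement. It is *deficient for* $J\subseteq E$ if $|\delta(S)\cap J|<k$.

### 3.2 Buying a Tree Packing.

**LEMMA 3.2.** *At cost at most $H_{2\Delta}\,\mathrm{OPT}$, we can buy an edge set $J_0$ and find spanning trees $T_1,\dots,T_k\subseteq J_0$ such that each edge lies in at most two of the trees.*

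*Proof.* Double every edge. Let $g(I)$ be the rank of the doubled set $B(I)$ in the matroid of unions of $k$ forests. This function is monotone and submodular, and $g(\{p\})\le2\Delta$. If $I$ is feasible, then the doubled set $B(I)$ is $2k$-edge-connected, so $g(I)$ has its maximum value $k(n-1)$. Apply submodular cover, and split an independent set of this size into $k$ spanning trees. ∎

**LEMMA 3.3.** *Let $S$ be deficient for some $J\supseteq J_0$. Then some $T_t$ has exactly one edge in $\delta(S)$, and the set*
$$\Gamma(S)=\{t:|\delta(S)\cap T_t|\le2\}$$
*has more than $k/2$ elements. In particular, there are at most $k(n-1)$ deficient cuts, and they can be listed in polynomial time.*

*Proof.* The $k$ integers $|\delta(S)\cap T_t|$ are positive, and their sum is less than $2k$. So one of them equals 1, and fewer than half are at least 3. A cut containing exactly one edge of a spanning tree is determined by that edge. ∎

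We can now prove the deterministic part of Theorem 1.2. Apply submodular cover to
$$g(I)=\sum_{S\text{ deficient for }J_0}\min\bigl\{k,\ |\delta(S)\cap(J_0\cup B(I))|\bigr\}.$$
Here $\gamma\le kn\Delta$, so the total cost is $O(\log(kn\Delta))\,\mathrm{OPT}$. In an activation instance, we may take $k,\Delta\le n$.

### 3.3 A Fractional Solution.

For $J\supseteq J_0$ and a cut $S$ with $r=k-|\delta(S)\cap J|>0$, the knapsack-cover inequality for $y\in[0,1]^m$ is
$$\sum_p y_p\min\bigl\{r,\ |(B_p\setminus J)\cap\delta(S)|\bigr\}\ \ge\ r. \tag{1}$$
Every feasible integral solution satisfies (1), since it has at least $r$ edges in $\delta(S)\setminus J$. Define
$$J(y)=J_0\cup\Bigl\{e:\sum_{p:\,e\in B_p}y_p\ge\tfrac1{16}\Bigr\}.$$

**LEMMA 3.4.** *We can find $y\in[0,1]^m$ with $c\cdot y\le\mathrm{OPT}$ that satisfies (1) for $J=J(y)$ and all cuts deficient for $J(y)$. Bundles covering $J(y)\setminus J_0$ can be bought at cost at most $16H_\Delta\,\mathrm{OPT}$.*

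*Proof.* For an integer $\Lambda$, let $P_\Lambda$ consist of the points of $[0,1]^m$ that satisfy $c\cdot y\le\Lambda$ and all inequalities (1). Run the ellipsoid method [11] on $P_\Lambda$. At a query point $y$, check the box constraints, the cost constraint, and the inequalities for $J(y)$. By Lemma 3.3, this takes polynomial time. Return a violated constraint if there is one, and otherwise stop and accept $y$.

Each run either accepts a point or proves that $P_\Lambda$ is empty. The latter implies $\mathrm{OPT}>\Lambda$. Binary search between $-1$ and $\sum_pc_p$ finds a $\Lambda$ whose run accepts while the run for $\Lambda-1$ does not. Then $\Lambda\le\mathrm{OPT}$.

Finally, $16y$ is a fractional cover of $J(y)\setminus J_0$, so the set cover bound applies. ∎

We buy these bundles and fix $J=J(y)$. From now on, *deficient* means deficient for this $J$. For a deficient cut $S$, let
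$$r(S)=k-|\delta(S)\cap J|,\qquad q(S)=\min\{r(S),\Delta\}.$$
These quantities remain fixed when further edges are bought.

### 3.4 Pieces of Cuts.

Let $T$ be a spanning tree. For an edge $a$ of $T$, let $Q_T(a)$ be the set of edges of $E$ whose endpoints are joined in $T$ by a path through $a$.

**DEFINITION 3.1.** *The pieces of $T$ are the sets $Q_T(a)$ and $Q_T(a)\setminus Q_T(b)$, where $a$ and $b$ are edges of $T$.*

An edge belongs to $\delta(S)$ exactly when its tree path has an odd number of edges in $\delta(S)$. If $\delta(S)\cap T=\{a\}$, then $\delta(S)=Q_T(a)$. If $\delta(S)\cap T=\{a,b\}$, then $\delta(S)$ is the disjoint union of $Q_T(a)\setminus Q_T(b)$ and $Q_T(b)\setminus Q_T(a)$. We call these one or two sets the *pieces of $S$ in $T$*.

In the next lemma, a *link* joins two distinct vertices, and parallel links are distinct objects.

**LEMMA 3.5.** *Let $L$ be a set of $\ell$ links, and let $L(a)$ consist of those whose path in $T$ contains $a$. For every integer $j\ge1$, there are at most $20\ell j^2$ distinct nonempty sets of size at most $j$ that have the form $L(a)$ or $L(a)\setminus L(b)$.*

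*Proof.* Root $T$. The set $L(a)$ is determined by the link endpoints below $a$. These sets of endpoints form a laminar family on at most $2\ell$ vertices. Hence there are at most $4\ell$ distinct nonempty sets $L(a)$.

Fix one of them, $X=L(a)$, together with the edge $a$. Choose $X'\subseteq X$ of size $\min\{|X|,j+1\}$. If $b$ lies on the path of no link of $X'$, then $X\setminus L(b)$ contains $X'$. It therefore equals $X$ or has more than $j$ elements.

Every other $b$ lies on one of at most $2(j+1)$ tree paths that begin with $a$ and end at an endpoint of a link of $X'$. As $b$ moves away from $a$ along such a path, $X\cap L(b)$ can only shrink. So the sets $X\setminus L(b)$ along this path form a chain, which has at most $j$ nonempty members of size at most $j$.

In total, $X$ accounts for at most $1+2j(j+1)\le5j^2$ sets. ∎

The rounding works with a finite set $M$ of *items*. Each item $i$ has a parent bundle, a subset $A_i$ of that bundle, and a cost equal to the parent's. Several items may have the same parent. We write $c(M)$ for the total cost of the items.

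The *trace* of a piece $Q$ on $M_0\subseteq M$ is the set
$$\{(i,e): i\in M_0,\ e\in A_i\cap Q\}.$$
For a trace $X$, let $n_i(X)$ be the number of its pairs with first coordinate $i$. Note that $n_i(X)\le\Delta$.

**LEMMA 3.6.** *The items can be numbered $1,\dots,|M|$ in polynomial time so that the following holds. Let $\mathcal X_t(i)$ be the family of distinct traces $X$ of pieces of $T_t$ on $\{1,\dots,i\}$ that have $n_i(X)>0$. Then every item $i$ satisfies*
$$\frac1k\sum_{t=1}^k\ \sum_{X\in\mathcal X_t(i)}|X|^{-5}\le40\Delta .$$

*Proof.* Fix a nonempty $M_0\subseteq M$ and a tree $T_t$. Regard the pairs $(i,e)$ with $i\in M_0$ and $e\in A_i$ as links. There are at most $\Delta|M_0|$ of them. Let $X$ range over the distinct nonempty traces of pieces of $T_t$ on $M_0$. A trace $X$ involves at most $|X|$ items, so Lemma 3.5 gives
$$\sum_{i\in M_0}\ \sum_{X:\,n_i(X)>0}|X|^{-5}\le\sum_X|X|^{-4}\le\sum_{j\ge1}\frac{20\Delta|M_0|j^2}{j^4}\le40\Delta|M_0|.$$
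After averaging over $t$, some item of $M_0$ contributes at most $40\Delta$. Starting from $M_0=M$, give such an item the number $|M_0|$, remove it, and repeat. Each tree has $O(n^2)$ pieces, so this takes polynomial time. ∎

### 3.5 The Halving Step.

Let $S$ be deficient, and let $A$ be a set of at most $\Delta$ edges. For $t\in\Gamma(S)$, define
$$w_t(S,A)=\sum_{Q\text{ a piece of }S\text{ in }T_t}\min\{q(S),|A\cap Q|\},$$
and let $w(S,A)$ be the average of $w_t(S,A)$ over $t\in\Gamma(S)$.

Put $u=\min\{r(S),|A\cap\delta(S)|\}$. Since $|A|\le\Delta$, we also have $u=\min\{q(S),|A\cap\delta(S)|\}$. The at most two pieces partition $\delta(S)$, so $u\le w_t(S,A)\le\min\{2u,|A\cap\delta(S)|\}$. Consequently,
$$\min\{r(S),|A\cap\delta(S)|\}\le w(S,A)\le|A\cap\delta(S)|,\qquad w_t(S,A)\le2w(S,A). \tag{2}$$
Deleting an edge from $A$ lowers $w(S,A)$ by at most 1, and leaves it unchanged if the edge is outside $\delta(S)$.

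**DEFINITION 3.2.** *A state is a set $M$ of items and a set $Y$ of edges already bought, such that $J$, $Y$ and $\bigcup_{i\in M}A_i$ are pairwise disjoint. It is $(d,\sigma)$-valid if*

*(I1) every edge lies in $A_i$ for at most $(1+2\sigma)d$ items $i$, and*

*(I2) every deficient cut $S$ satisfies*
$$\sum_{i\in M}w(S,A_i)+4d\,|Y\cap\delta(S)|\ \ge\ (8-20\sigma)\,d\,r(S).$$

Here $d$ is the scale of the solution and $\sigma$ is the accumulated error. Condition (I1) prevents many copies of one edge from standing in for many distinct edges. Define
$$\eta(d)=\sqrt{24\ln(d\Delta)/d}.$$

**LEMMA 3.7.** *Let $(M,Y)$ be $(d,\sigma)$-valid, where $d\ge2$, $\sigma\ge0$ and $\sigma+\eta(d)\le1/5$. In randomized polynomial time, we can buy bundles of expected cost at most $c(M)/d^2$ and obtain a state $(M',Y')$ with $\mathbb E[c(M')]=c(M)/2$. The new state is $(d/2,\sigma+\eta(d))$-valid for every outcome of the random choices.*

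*Proof.* Write $\eta=\eta(d)$. We have $\eta^2\ge24/d$, and so $\eta\le1/5$ implies $d\ge600$.

**The procedure.** Number the items as in Lemma 3.6. Form $M'$ by keeping each item independently with probability $1/2$.

For a nonempty trace $X$ and $q\in\{1,\dots,\Delta\}$, call $(X,q)$ *bad* if
$$\sum_{i\in M'}\min\{q,n_i(X)\}<\frac{1-\eta}2\sum_{i\in M}\min\{q,n_i(X)\}-\eta dq .$$
Tree $T_t$ *flags* item $i$ if $(X,q)$ is bad for some $X\in\mathcal X_t(i)$ and some $q$. Let $F_t$ be the set of items flagged by $T_t$. Let $F$ be the set of items that belong to $F_t$ for at least $\eta k/8$ indices $t$.

Call an edge *crowded* if it lies in $A_i$ for more than $(1+2\sigma)d/2+\eta d$ items of $M'$.

Buy the parent of every item of $F$. For each crowded edge, also buy the parent of a cheapest item of $M$ containing it. Let $Z$ consist of the crowded edges and the edges of $\bigcup_{i\in F}A_i$. Set $Y'=Y\cup Z$, and give each $i\in M'$ the new edge set $A_i\setminus Z$. Below, $A_i$ always denotes the old set.

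**Cost.** Clearly $\mathbb E[c(M')]=c(M)/2$. Fix a pair $(X,q)$ and let
$$\mu=\frac1{2q}\sum_{i\in M}\min\{q,n_i(X)\}.$$
Since $q\le\Delta$ and $n_i(X)\le\Delta$, we have $\mu\ge|X|/(2\Delta)$. After division by $q$, the bad event says that a sum of independent $[0,1]$-valued variables falls more than $\eta(\mu+d)$ below its mean $\mu$. Therefore
$$\Pr[(X,q)\text{ is bad}]\le e^{-\eta^2(\mu+d)/2}\le(d\Delta)^{-12}\,e^{-\eta^2|X|/(4\Delta)}.$$
We have $e^{-z}\le120z^{-5}$ for $z>0$, and $4\Delta/\eta^2\le d\Delta/6$. So this probability is at most
$$\frac{(d\Delta)^{-7}}{64\,|X|^5}.$$

Sum over the $\Delta$ values of $q$ and apply Lemma 3.6. The expected fraction of the trees that flag a given item is at most $40\Delta^2(d\Delta)^{-7}/64\le d^{-7}$. By Markov's inequality,
$$\Pr[i\in F]\le 8d^{-7}/\eta\le d^{-6}.$$

By (I1), an edge lies in at most $(1+2\sigma)d\le2d$ items. It is therefore crowded with probability at most $e^{-\eta^2d}=(d\Delta)^{-24}$. Charge each edge to a cheapest item containing it. Each item is charged by at most $\Delta$ edges. The expected cost of all purchases is thus at most
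$$\bigl(d^{-6}+\Delta(d\Delta)^{-24}\bigr)c(M)\le c(M)/d^2 .$$

**Validity.** The required disjointness is preserved. An edge that remains in an item is not crowded, so it lies in at most $(1+2\sigma+2\eta)d/2$ items. This is (I1) for the new state.

For (I2), fix a deficient cut $S$. Write $r=r(S)$, $q=q(S)$ and $W=\sum_{i\in M}w(S,A_i)$. Let $t\in\Gamma(S)$, and let $Q$ be a piece of $S$ in $T_t$. We claim that
$$\sum_{i\in M'\cup F_t}\min\{q,|A_i\cap Q|\}\ \ge\ \frac{1-\eta}2\sum_{i\in M}\min\{q,|A_i\cap Q|\}-\eta dq. \tag{3}$$

This is immediate if every item meeting $Q$ belongs to $F_t$. Otherwise, let $i^*$ be the last item outside $F_t$ that meets $Q$. The trace $X$ of $Q$ on $\{1,\dots,i^*\}$ belongs to $\mathcal X_t(i^*)$, so $(X,q)$ is not bad. This proves (3) with both sums restricted to $i\le i^*$. Every later item meeting $Q$ belongs to $F_t$ and contributes its full value to the left side. The claim follows.

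Summing (3) over the at most two pieces and using $q\le r$, we get
$$\sum_{i\in M'\cup F_t}w_t(S,A_i)\ \ge\ \frac{1-\eta}2\sum_{i\in M}w_t(S,A_i)-2\eta dr. \tag{4}$$

Now average (4) over $t\in\Gamma(S)$. An item of $M'\cup F$ contributes at most $w(S,A_i)$ to the averaged left side. Any other item is flagged by fewer than $\eta k/8$ trees, which is less than an $\eta/4$ fraction of $\Gamma(S)$ by Lemma 3.3. By (2), it contributes at most $\frac\eta2w(S,A_i)$. Hence
$$\sum_{i\in M'\cup F}w(S,A_i)\ \ge\ \frac{1-2\eta}2\,W-2\eta dr. \tag{5}$$

Deleting $Z$ from all the items empties those in $F$. By (I1), it lowers the left side of (5) by at most $2d|Z\cap\delta(S)|$. Since $Z$ is disjoint from $Y$, the term for $Y'$ in (I2) makes up this loss:
$$
\begin{aligned}
\sum_{i\in M'}w(S,A_i\setminus Z)+2d\,|Y'\cap\delta(S)|
&\ge\frac{1-2\eta}2W-2\eta dr+2d\,|Y\cap\delta(S)|\\
&\ge\frac{1-2\eta}2\bigl(W+4d\,|Y\cap\delta(S)|\bigr)-2\eta dr\\
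&\ge\bigl((1-2\eta)(8-20\sigma)-4\eta\bigr)\frac d2\,r\\
&\ge\bigl(8-20(\sigma+\eta)\bigr)\frac d2\,r .
\end{aligned}
$$
This is (I2) for the new state. ∎

### 3.6 The Complete Algorithm.

*Proof of Theorem 1.1.* Let $d_0=\lceil C\ln\Delta\rceil$, where $C$ is a large absolute constant. For $j\ge1$,
$$\eta(2^jd_0)\le\eta(d_0)\sqrt{(1+j)2^{-j}}.$$
The square roots have a finite sum, and $\eta(d_0)\to0$ as $C\to\infty$, uniformly in $\Delta\ge2$. We can therefore fix $C$ so that $d_0\ge2$ and $\sum_{j\ge1}\eta(2^jd_0)\le1/5$.

Run the algorithms of Lemmas 3.2 and 3.4. Let $h\ge0$ be the least integer for which $d=2^hd_0\ge m$. For each bundle $B_p$, create $\lfloor16dy_p\rfloor$ items with edge set $B_p\setminus J$, and let $Y=\emptyset$. The number of items is polynomial, and $c(M)\le16d\,\mathrm{OPT}$.

This state is $(d,0)$-valid. Condition (I1) follows from the definition of $J(y)$. For (I2), inequalities (1) and (2) give
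$$\sum_{i\in M}w(S,A_i)\ge(16d-m)\,r(S)\ge8d\,r(S).$$

Apply Lemma 3.7 $h$ times. We reach a $(d_0,\sigma)$-valid state $(M,Y)$ with $\sigma\le1/5$. Buy the parents of all remaining items, and let $U=\bigcup_{i\in M}A_i$.

For every deficient cut $S$, (2) and (I1) give $\sum_iw(S,A_i)\le2d_0|U\cap\delta(S)|$. By (I2),
$$2d_0|U\cap\delta(S)|+4d_0|Y\cap\delta(S)|\ge4d_0\,r(S).$$
Since $U$, $Y$ and $J$ are pairwise disjoint, $S$ has at least $r(S)$ purchased edges outside $J$. Every other cut already has $k$ edges in $J$. The purchased graph is therefore $k$-edge-connected.

At scale $d$, the expected cost of the items is at most $16d\,\mathrm{OPT}$. The halving step at that scale thus spends at most $16\,\mathrm{OPT}/d$ in expectation. Summing over the scales, the total expected cost is at most
$$\bigl(H_{2\Delta}+16H_\Delta+16/d_0+16d_0\bigr)\mathrm{OPT}=O(\log\Delta)\,\mathrm{OPT}.\qquad∎$$

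The randomized part of Theorem 1.2 follows from Lemma 3.1.

## 4 Steiner Connectivity Problems

We now require $k$ edge-disjoint paths only between pairs of *terminals* from a set $R\subseteq V$. The other nodes are *relays*. By Theorem 2.2(b), some restriction on relays is needed. We call them *autonomous* if

- no candidate edge joins two relays, and
- the activation of each edge at a relay depends only on the relay's parameter.

This includes the node-weighted problem on quasi-bipartite graphs, for which [17] gives $O(k\log n)$. Polylogarithmic ratios are known for quasi-bipartite digraphs with edge costs [5]. In our setting, by contrast, one payment for a relay can support many disjoint paths.

**THEOREM 4.1.** *On $\rho$-one-sided instances with autonomous relays, $k$-edge-connecting the terminals has a deterministic $O(\rho\log^2n)$-approximation, for every $k$.*

The proof follows the approach of halving the number of minimal deficient sets, used for example in [9]. The disjointness of these sets is familiar from source location [1].

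Use the bundles of Lemma 3.1, with the free edges always present. For a set $I$ of bundles and $\emptyset\ne S\subsetneq R$, let $\lambda_I(S)$ be the minimum number of present edges in a cut separating $S$ from $R\setminus S$. Call $S$ *weak* if $\lambda_I(S)<k$. Here a set and its complement are treated as distinct. By Menger's theorem, $I$ is feasible exactly when no set is weak. A *guard set* is a subset of $R$ that meets every weak set.

**LEMMA 4.1.** *The inclusion-minimal weak sets are pairwise disjoint. If $K$ is a guard set and $t\in K$, then the weak sets $S$ with $S\cap K=\{t\}$ form a chain, which can be listed in polynomial time.*

*Proof.* Let $A$ and $B$ be incomparable weak sets. Posimodularity of graph cuts, applied to minimum cuts for $A$ and $B$, gives
$$\lambda_I(A\setminus B)+\lambda_I(B\setminus A)\le\lambda_I(A)+\lambda_I(B)<2k.$$
So one of the two differences is weak. This is impossible if $A$ and $B$ are minimal and intersect. It is also impossible if $A\cap K=B\cap K$, since both differences then miss $K$.

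Given $P,P'\subseteq R$ with $P\neq\emptyset$, at most $n$ minimum cut computations decide whether some weak set contains $P$ and avoids $P'$. For each terminal $v$, test whether the chain has a member containing $v$. If it does, the smallest such member consists of the terminals $u$ for which no weak set contains $\{t,v\}$ and avoids $(K\setminus\{t\})\cup\{u\}$. Every member of the chain arises from some $v$. ∎

**LEMMA 4.2.** *For fixed $S$, the function $I\mapsto\lambda_I(S)$ is monotone and submodular.*

*Proof.* Let $e_I(P,P')$ count the present edges between $P$ and $P'$. Since relays are non-adjacent, each can be placed on its cheaper side of the cut independently. Hence
$$\lambda_I(S)=e_I(S,R\setminus S)+\sum_{v\notin R}\min\{e_I(v,S),\,e_I(v,R\setminus S)\}.$$
The first term is a coverage function plus a constant. The non-free edges at a relay $v$ occur only in the bundles of $v$, which are nested. So the term for $v$ is a nondecreasing function of the largest bundle chosen at $v$. Such a function is monotone and submodular. ∎

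*Proof of Theorem 4.1.* Start with the guard set $K=R$. In each round, list the family $\mathcal L$ of weak sets containing exactly one element of $K$. By Lemma 4.1, $|\mathcal L|\le n^2$. Keeping the bundles bought earlier, apply submodular cover to
$$\sum_{S\in\mathcal L}\min\{k,\lambda_I(S)\}.$$
This function is monotone and submodular by Lemma 4.2, and its values are at most $n^3$. As in Lemma 3.1, bundles costing at most $\rho$ times the optimal assignment attain the value $k|\mathcal L|$. The round therefore costs $O(\rho\log n)$ times the optimum.

Afterwards, every weak set contains at least two elements of $K$. Using the test from Lemma 4.1, delete elements of $K$ until it is an inclusion-minimal guard set. It then has exactly one element in each minimal weak set and no others. These sets are disjoint, so $|K|$ has dropped by at least half. After at most $\log_2n+1$ rounds, $K$ is empty and no weak set remains. ∎

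## 5 Future Work

Our $O(\log\Delta)$ algorithm is randomized, uses the ellipsoid method and has large constants. A deterministic combinatorial algorithm with the same ratio would be more useful in practice.

Theorem 1.1 counts parallel edges separately. We do not know whether it holds when edges have arbitrary capacities and $\Delta$ counts only distinct edges. For autonomous relays, a logarithmic gap remains between Theorem 4.1 and the $\Omega(\log n)$ lower bound of [20].
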